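# Max-Min Labeled Paths with a Fixed Number of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-min labeled *s*-*t* path problem asks for a path in an edge-colored graph whose least frequent color appears as often as possible. We show that, in undirected graphs with a fixed number $q$ of colors, it reduces with polynomial loss to the problem in which only one color counts. This yields a polynomial-time algorithm whose path has $\exp(\Omega(\sqrt{\log \mathrm{OPT}}))$ edges of every color, a bound of the same form as that of Gabow and Nie for longest path. We also prove a structural counterpart. If the connectivity exceeds a threshold of order $q^2$, and for each $i$ some path has $L_i$ edges of color $i$, then a single *s*-*t* path has $\lfloor \alpha_q L_i^{1/4}\rfloor$ edges of color $i$ for all $i$, where $\alpha_q>0$ depends only on $q$.

## 1 Introduction

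Consider a graph $G=(V,E)$ on $n$ vertices, two vertices $s$ and $t$, and a labeling of the edges by colors $c_1,\dots,c_q$. In *UL-max-min s-t path*, we seek a simple *s*-*t* path that maximizes the minimum, over all colors, of the number of edges it takes from that color. In *WL-max-min s-t path*, edges have nonnegative weights, and each color is measured by weight. The optimum is denoted by OPT.

These problems belong to the family of bottleneck labeled problems studied by Hassin, Monnot and Segev [13]. For a fixed number of colors, they obtained approximation schemes for both the min-max and the max-min versions of spanning tree and perfect matching, and for min-max paths. They gave no algorithm for max-min paths, which include longest paths as a special case.

We ask whether this special case is the only obstacle. *When $q$ is fixed, is collecting all colors at once substantially harder than collecting one of them?* The one-color problem will be called *marked s-t path*: some edges are marked, and we seek an *s*-*t* path with as many marks as possible. It is a special case of UL-max-min *s*-*t* path for every $q\ge2$. Indeed, give color $c_1$ to the marks and $c_2$ to the other edges, and extend $t$ by a path with $n$ edges of each of $c_2,\dots,c_q$.

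The opposite direction presents two difficulties. Paths that are rich in different colors may cross each other arbitrarily often. Moreover, a rich path may lie in a part of the graph that cannot be exploited without giving up another color.

### 1.1 Our results

**Labeled max-min *s*-*t* path.** Previous work:

1. With an arbitrary number of colors, no approximation is possible unless P=NP [13, Thm. 6]. With any number of colors, the lower bounds of Karger, Motwani and Ramkumar [16] for longest path apply.
2. In directed graphs, two colors already make it NP-hard to decide whether $\mathrm{OPT}>0$. This is immediate from the hardness of finding two disjoint directed paths [10]: join the end of the first to the start of the second by the only red arc.
3. In undirected graphs with fixed $q$, parameterized algorithms for paths of large matroid rank [9, 6] give, in randomized polynomial time, a solution of value $\min\{\mathrm{OPT},\Omega(\log n)\}$. We know of no superlogarithmic guarantee for $q\ge2$.

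New results, for undirected graphs and fixed $q$:

1. Suppose that an efficient algorithm for marked *s*-*t* path finds $f(L)$ marks whenever $L$ are attainable. Then we can efficiently find a path with $\Omega(f(\Omega(\mathrm{OPT}^{1/3}))^{1/4})$ edges of every color (Theorem 9). In particular, a guarantee of $\mathrm{OPT}^{\Omega(1)}$ is achievable for $q\ge2$ colors if and only if it is achievable for marked *s*-*t* path.
2. A path with $\exp(\Omega(\sqrt{\log\mathrm{OPT}}))$ edges of every color can be found in deterministic polynomial time. The weighted problem can be approximated within a factor of $n/\exp(\Omega(\sqrt{\log n}))$ (Corollary 10).
3. If the connectivity exceeds $(3q+21)^2$, then paths that are rich in individual colors can always be merged into one *s*-*t* path, which keeps a fourth root of each count up to a constant factor (Theorem 6).

By the first two items of previous work, the restrictions to undirected graphs and to a bounded number of colors cannot simply be dropped. We do not claim that the exponents are tight, and our running times are polynomials of very large degree.

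### 1.2 Related work

**Long paths [1, 8, 11, 12].** Building on Björklund and Husfeldt [1] and Gabow [11], Gabow and Nie [12] find a path of length $\exp(\Omega(\sqrt{\log L}))$ when one of length $L$ exists. That bound counts every edge, whereas we need to count marks only. We therefore prove a marked version in Section 3. Decomposing along 2-separations, as we do there, is a familiar device in this area [8, 11].

**Paths and cycles in highly connected graphs [2, 5].** Dirac [5] proved that, for $q\geq 2$, any $q$ vertices of a $q$-connected graph lie on a cycle. Theorem 6 is an analog in which vertices are replaced by color classes. Bondy and Locke [2] proved that a long path in a 3-connected graph forces a cycle of proportional length, and Lemma 2 is a local form of their theorem. Lemma 1 is a standard consequence of the Erdős–Szekeres theorem [7]; see, for example, [15].

**Disjoint paths and decompositions [17, 4].** Robertson and Seymour [17] showed that a fixed number of terminal pairs can be joined by internally disjoint paths in polynomial time, whenever this is possible. By adding terminals, we may also require the paths to use a fixed number of given edges. We call this the *disjoint paths algorithm*. Section 5 combines it with the unbreakable tree decompositions of Cygan et al. [4].

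## 2 A Single Color: Ears and Cycles

From now on graphs are undirected, and "disjoint" means vertex-disjoint. We allow uncolored edges, so parallel edges can be eliminated by subdivision. All proofs in this section give polynomial-time constructions.

An *ear* of a subgraph $\Gamma$ is a path with two distinct ends in $\Gamma$ that has no other vertex and no edge in $\Gamma$. A *ladder* consists of two disjoint paths, its *rails*, and disjoint ears between them, its *rungs*, whose ends appear in the same order on both rails when these are suitably oriented. Traversing the rungs in order, and using the two rails alternately between them, gives a path through all rungs. We call it a *zigzag*.

**Lemma 1.** *Among $m$ disjoint ears of a path $P$, there are at least $m^{1/3}$ whose intervals on $P$ are pairwise disjoint, pairwise crossing, or pairwise nested. In each case, their union with $P$ contains a path through all of them.*

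*Proof.* Either $m^{1/3}$ of the intervals are disjoint, or $m^{2/3}$ have a common point. In the first case, reroute $P$ along the corresponding ears. In the second, all left ends precede all right ends. Sort these intervals by their left ends and take a monotone subsequence of $m^{1/3}$ right ends [7]. The resulting ears are crossing or nested, and they are the rungs of a ladder. □

**Lemma 2.** *Let $U$ and $W$ be disjoint initial and final subpaths of a path $Y$, with $m$ marks on the part $Y'$ of $Y$ between them. If there are three disjoint $U$-$W$ paths, then some cycle meets both $U$ and $W$ and has at least $m/10$ marks.*

*Proof.* Augmenting $Y'$ as in Menger's theorem gives three disjoint $U$-$W$ paths $P_1,P_2,P_3$ whose ends include both ends of $Y'$. Orient them from $U$ to $W$. Every edge of $Y'$ lies on one of them or on an ear of their union that is contained in $Y'$. Using only such ears, apply the following changes while possible.

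- If an ear has both ends on one $P_i$, reroute $P_i$ along it.
- Suppose that two ears join $x$ to $y$ and $x'$ to $y'$, where $x$ strictly precedes $x'$ on $P_i$ and $y'$ strictly precedes $y$ on $P_j$. Replace $P_i[x,x']$ and $P_j[y',y]$ by these ears.

Each change gives three disjoint $U$-$W$ paths with the same set of ends. The removed subpaths and the added ears form a cycle, which cannot lie within $Y'$. Hence the number of edges outside $Y'$ decreases, and the process terminates.

Now consider the ears between $P_i$ and $P_j$ that contain no end of $Y'$. Taking them alternately along $Y'$ splits them into two families of disjoint ears. Since neither change applies, each family appears in the same order on $P_i$ and $P_j$. Its zigzag therefore extends to a $U$-$W$ path that avoids the third path. Each of the at most two remaining ears also extends to such a path.

Thus $Y'$ is covered by ten pairs of disjoint $U$-$W$ paths: six for the zigzags, two for the remaining ears, and two for $P_1,P_2,P_3$ themselves. Take the pair with the most marks, and join its ends within $U$ and within $W$. □

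**Lemma 3.** *Let $Y$ be a path disjoint from a subgraph $\Gamma$, and let $z_1,\dots,z_6$ appear on $Y$ in this order, with $m>0$ marks between $z_3$ and $z_4$. Suppose that six disjoint paths lead from these vertices to $\Gamma$, and meet $\Gamma$ only in their set $S$ of last vertices. Then $\Gamma$ has an ear with both ends in $S$ and at least $m/100$ marks.*

*Proof.* Call the six paths *legs*; they are allowed to cross $Y$. We work in the union of $Y[z_1,z_6]$, the legs, and an auxiliary unmarked clique on $S$. Put $U=Y[z_1,z_3]$ and $W=Y[z_4,z_6]$. Any two vertices miss a leg from $U$ and a leg from $W$, so they do not separate $U$ from $W$. Lemma 2 gives a cycle $Z$ with $m/10$ marks that meets $U$ and $W$.

A single vertex misses one of $U,W$, together with one of its legs, so it does not separate $Z$ from $S$. Two disjoint $Z$-$S$ paths, joined by the richer side of $Z$, form a path with ends in $S$ and $m/20$ marks. The set $S$ cuts this path into at most five pieces, and the richest of them is the required ear. □

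## 3 A Single Color: Approximating Marked *s*-*t* Path

We use two known tools. First, given a vertex set $A$ and a set of special edges, a maximum family of disjoint $A$-paths that each contain a special edge can be found in polynomial time. This follows from the algorithm for packing non-zero $A$-paths in group-labeled graphs [3], with one $\mathbb Z_2$-coordinate per special edge.

Second, a 2-connected graph $H$ with an edge $xy$ has an efficiently computable decomposition into triconnected components [14], which we view as a rooted tree with the following properties.

- Each node $\mu$ has a subgraph $H_\mu$ and two *poles*, the only vertices that $H_\mu$ shares with the other edges of $H$. The root has $H-xy$, leaves have single edges, and the children of $\mu$ partition the edges of $H_\mu$.
- Let $H_\mu^+$ be $H_\mu$ with a new unmarked edge between its poles. For an internal node, this graph is 2-connected. Replacing the graph of each child by an edge turns it into the *skeleton* of $\mu$, which is a cycle, a bundle of parallel edges, or a simple 3-connected graph.

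A *traversal* of $\mu$ is a path in $H_\mu$ between its poles. Every edge of $H_\mu$ lies on a traversal.

**Closing a path.** Suppose that $\mu$ has a 3-connected skeleton, and let $Y$ be a path in $H_\mu^+$. To *close* $Y$, apply Lemma 2 for every choice of $U,W$ that satisfies its hypothesis. Turn each resulting cycle into a traversal, either by deleting the new edge or by joining the cycle to the poles and keeping its richer side. We will use the following observation.

(∗) If each of $U,W$ is joined to the skeleton vertices by three disjoint paths in $H_\mu^+$, and $Y$ has $m$ marks between $U$ and $W$, then closing $Y$ gives a traversal with at least $m/20$ marks.

Indeed, $H_\mu^+$ contains a subdivision of the skeleton. After any two vertices are deleted, the remaining skeleton vertices are therefore in one component, and both $U$ and $W$ reach it.

**The algorithm.** Fix a depth-first search forest of $G-\{s,t\}$, and let $T_u$ be the vertex set of the subtree rooted at $u$. For distinct $x,y\notin T_u$, let $G(u,x,y)$ consist of the edges with one end in $T_u$ and the other in $T_u\cup\{x,y\}$. Processing $u$ bottom-up, we compute an $x$-$y$ path $\pi(u,x,y)$ in this graph, whenever one exists.

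To do so, let $H$ be the block of $G(u,x,y)+xy$ that contains $xy$. We compute a traversal $\pi_\mu$ for each node of its decomposition, again bottom-up, and take $\pi(u,x,y)$ from the root. Put $\kappa=46^3$.

1. For a leaf, take its edge. For a cycle skeleton, concatenate the traversals of the children. For a bundle, take the richest of them.
2. For a 3-connected skeleton, take the richest of the following candidates.

   (a) For every one or two children, find a pole-to-pole path through their edges in the skeleton, avoiding the new edge, if one exists. Replace each of its edges by the corresponding traversal.

   (b) For every downward tree path $P$ starting at $u$, let $P^\mu$ be its part in $H_\mu$, where an excursion between the poles is replaced by the new edge. This is a path in $H^+_\mu$, possibly empty. For every $\kappa$ previously computed paths $\pi(u',x',y')$ that are disjoint ears of $P^\mu$ in $H_\mu$, apply Lemma 1 and close the resulting path.

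   (c) Choose one *representative* mark in each child that contains marks. For every $P$ as above, find a maximum family of disjoint ears of $P^\mu$ in $H_\mu$ that each contain a representative. Apply Lemma 1 and close the resulting path. Also close $P^\mu$ itself.

Finally, return the richest among the paths $\pi(u,s,t)$ and the edge $st$, if it exists.

**Theorem 4.** *There is an absolute constant $\alpha>0$ such that, if some s-t path has $L\ge1$ marks, this polynomial-time algorithm finds one with $\Omega(\exp(\alpha\sqrt{\log L}))$ marks.*

*Proof.* Let $\mathrm{val}(\mu)$ be the number of marks on $\pi_\mu$. By steps 1 and 2a, the value of a node is at least that of any child. It is also at least the sum of the values of any two children that are used by a common traversal.

Fix an integer $p\ge2$, and put $D=\beta p^4$ for a sufficiently large integer constant $\beta$. We prove by induction on $j$, for all nodes of all decompositions, that a traversal $O$ of $\mu$ with at least $D^j$ marks implies
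$$\mathrm{val}(\mu)\ge\min\{2^j,p\}.$$
Taking $j=\lceil\log_2p\rceil$ then proves the theorem. The case $j=0$ follows from the preceding paragraph.

Let $j\ge1$ and $\ell=D^{j-1}$. A node below or equal to $\mu$ is *heavy* if its graph contains at least $\ell$ marks of $O$, and *light* otherwise. Whenever $O$ uses an edge of such a node, it contains a traversal of that node. If some node has two heavy children, we are done by induction.

Otherwise, the heavy nodes form a chain. Since $O$ has more than one mark, $\ell>1$, so every mark of $O$ lies in a light child of a chain node. If $p$ chain nodes have a light child containing a mark of $O$, each of them adds one to the value, and we are done. So assume that some chain node $\nu$ has a set $X$ of at least $D\ell/p$ marks of $O$ in its light children.

At least $D/p\ge p$ children contain marks of $X$. Thus the skeleton of $\nu$ is not a bundle, and if it is a cycle then $\mathrm{val}(\nu)\ge p$. Assume that it is 3-connected, and replace $O$ by its traversal of $\nu$. Every subpath with $\ell$ marks of $X$ meets two children, and hence contains a skeleton vertex.

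Charge each mark of $X$ to its deepest end in $T_u$. Let $P$ descend from $u$ to a leaf, always entering the subtree of largest charge. The components of $T_u\setminus P$ are subtrees hanging from $P$. If any $b$ of them are discarded, at least $|X|/2^b$ of the charge remains. To see this, scan $P$ upwards: each hanging subtree carries no more charge than has already been scanned, so each discarded one at most doubles the total.

Cut $O$ at the vertices of $P$, and call a piece *inner* if both of its ends are on $P$. Each piece meets at most one hanging subtree, and at most two pieces are not inner. A hanging subtree is *rich* if it is met only by inner pieces, one of which has at least $\ell$ marks of $X$.

*Case 1: There are at least $2\kappa$ rich subtrees.* Choose such a piece for each, and take every second one to obtain $\kappa$ disjoint pieces. If a piece joins $x'$ to $y'$ through $T_{u'}$, then $\pi(u',x',y')$ has at least $\min\{2^{j-1},p\}$ marks by induction.

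This path lies in $H_\nu$. Indeed, a path between two vertices of the block $H$ stays in $H$, while $T_{u'}$ is connected, meets $H_\nu$, and avoids its poles. Step 2b therefore considers these $\kappa$ ears, and builds a path through at least 46 of them. Let $U$ and $W$ contain the first three and the last three. The original pieces of $O$ supply the disjoint paths required in (∗), so
$$\mathrm{val}(\nu)\ge \tfrac{40}{20}\min\{2^{j-1},p\}\ge\min\{2^j,p\}.$$

*Case 2: There are fewer than $2\kappa$ rich subtrees.* Discard them, as well as the subtrees met by non-inner pieces. At most two marks of $O$ are incident with $x$ or $y$. Hence at least $|X|/2^{2\kappa+1}-2$ marks of $X$ lie on inner pieces that have fewer than $\ell$ marks of $X$ each. Grouping consecutive pieces gives $m=\Omega(D/p)$ edge-disjoint subpaths of $O$, each with both ends on $P$ and with at least $2\ell$ marks of $X$.

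Each group contains the entire traversal of a light child with marks, since the two children that it may traverse partially contribute fewer than $2\ell$ marks of $X$. Replace this traversal by one through the child's representative. The result is still a path. Every group now has a representative on $P^\nu$ or on an ear of $P^\nu$, and alternate groups are disjoint. Step 2c thus finds a path with at least $(m/4)^{1/3}$ representatives.

There is a skeleton vertex between any two representatives on this path. So (∗) applies when $U$ and $W$ contain four representatives each, and
$$\mathrm{val}(\nu)\ge\big((m/4)^{1/3}-8\big)/20\ge p$$
for large $\beta$. □

## 4 Fixed Number of Colors: Merging Paths

### 4.1 Adding one color to a cycle

A *separation* of order $k$ is a pair of vertex sets $V_1,V_2$ with union $V$ and $|V_1\cap V_2|=k$, such that every edge lies within one of them. A set $B$ is *$(h,k)$-unbreakable* if, in every separation of order at most $k$, one side contains at most $h$ vertices of $B$. A *$p$-stretch* is a path that contains a vertex of $B$ and at least $p$ marks.

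**Lemma 5.** *Fix $d$ and $h$, and put $r=3d+15$, $k=r^2$ and $a=h+k+1$. There are constants $N$ and $\alpha>0$ with the following property. Suppose that we are given*

- *an $(h,k)$-unbreakable set $B$, and a cycle $C$ with at least $8a$ vertices in $B$;*
- *nonnegative edge weights $w_1,\dots,w_d$;*
- *a path $Q$ containing $N$ disjoint $p$-stretches.*

*Then we can find in polynomial time a cycle $C'$ that has at least $\alpha p^{1/4}-1$ marks and satisfies $w_i(C')\ge w_i(C)/16$ for all $i$.*

Before proving the lemma, we introduce two operations. They may temporarily break $C$ into several cycles, which unbreakability will allow us to rejoin.

**Anchors.** A vertex set is *$b$-anchored* if $b$ disjoint paths, possibly trivial, join it to $B$. Any two $a$-anchored sets are joined by $k+1$ disjoint paths. Otherwise, a separation of order at most $k$ would have one set on each side. At most $k$ anchoring paths of each set meet the separator, so both sides would contain more than $h$ vertices of $B$.

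Throughout, $\Gamma$ denotes a union of at most three disjoint cycles. We call $\Gamma$ $b$-anchored if each of its cycles is.

**Arcs.** We protect at most $d+4$ weight functions on $\Gamma$: the functions $w_i$, the number of marks, and one function per cycle. The last of these orients the cycle and gives unit weight to the edge leaving the first vertex of each anchoring path.

Remove one edge from each cycle, and list the edges cycle by cycle in the resulting order, each removed edge last. For each function, also remove the edges at which its running total first reaches $1/4$, $1/2$ and $3/4$ of the whole. This partitions the vertices of $\Gamma$ into at most $3+3(d+4)=r$ paths, called *arcs*. Each arc carries at most a quarter of each weight.

**Operations.** A *detour* replaces a subpath of an arc by a path with the same ends that otherwise avoids the rest of $\Gamma$. A *switch* takes two disjoint ears between distinct arcs $A$ and $A'$, adds them, and deletes the subpaths of $A$ and $A'$ between their ends.

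Both operations produce a union of disjoint cycles and retain at least half of every protected weight. A switch increases the number of cycles by at most one, and if $A$ and $A'$ lie on different cycles it merges them. Every cycle created by a switch contains one of the two ears, and hence all of $A$ on one side of the deleted subpath. Arcs are recomputed after each operation.

*Claim 1. If $\Gamma$ is $2a$-anchored, at most two switches turn it into a single cycle.*

Take $k+1>r^2$ disjoint paths between one cycle and the union of the others. Two of them join the same pair of arcs, and we switch on these. The result has one cycle fewer and is $a$-anchored, so the step can be repeated.

*Claim 2. Let $Y$ be a path disjoint from $\Gamma$. Suppose that $5r+1$ of its vertices, with at least $m>0$ marks between any two, are joined to $\Gamma$ by disjoint paths. Then a detour adds a path with $m/100$ marks to $\Gamma$.*

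Six of the paths end on the same arc, so Lemma 3 applies.

*Claim 3. Put $R=r^2(4a+2)$, and let $\Gamma$ be $4a$-anchored with at most two cycles. Suppose that each of $R$ disjoint paths contains both a vertex of $B$ and an ear of $\Gamma$ with $m$ marks. Then one operation produces a $2a$-anchored union of at most three cycles with at least $m$ marks.*

If one of the ears has both ends on the same arc, use it as a detour. Otherwise, $4a+2$ of them join the same two arcs $A$ and $A'$. Switch on the middle two in their order along $A$. The $2a$ ends on either side anchor the new cycles.

*Proof of Lemma 5.* We may assume that $p$ exceeds a suitable constant, since otherwise $C$ itself will do. By Claim 1, it suffices to reach a $2a$-anchored $\Gamma$ with $\Omega(p^{1/4})$ marks within two operations. There are then at most four operations altogether, which accounts for the factor 16.

Choose disjoint subpaths $Q_1,\dots,Q_M$ of $Q$, where the constant $M$ can be made as large as needed by increasing $N$. Each $Q_j$ consists of a stretch $\sigma_j$ between two *flanks*, and each flank contains $2a$ stretches.

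Suppose that a flank avoids the current $\Gamma$. Picking a vertex of $B$ in every second stretch of this flank gives an $a$-anchored set. That set is joined to $\Gamma$ by $k+1\ge5r+1$ disjoint paths, and Claim 2 finishes the proof. We may thus assume, both for $C$ and for the $\Gamma$ constructed in Step 2, that every flank is met. Consequently, each mark of $\sigma_j$ lies on the current $\Gamma$ or on an ear of it contained in $Q_j$.

*Step 1: Collecting ears.* We are done if $C$ has $p/2$ marks. By Claim 3, we are also done if $R$ of the paths $Q_j$ contain an ear of $C$ with $p^{1/4}$ marks. For each of the remaining indices $j$, at least $p^{3/4}/2$ ears in $Q_j$ contain marks of $\sigma_j$, and alternate ones are disjoint.

Apply the pigeonhole principle to pairs of arcs, first for each $j$ and then across indices. We obtain arcs $A,A'$, possibly equal, and at least $(M-R)/r^2$ indices $j$ that each have a family $\mathcal E_j$ of $\Omega(p^{3/4})$ disjoint such ears from $A$ to $A'$.

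*Step 2: Freeing ladders.* Unless we finish outright, we now use one operation to obtain a $4a$-anchored $\Gamma$ with at most two cycles and the following property. For $R$ indices $j$, some $\Omega(p^{1/4})$ members of $\mathcal E_j$ are the rungs of a ladder that is disjoint from $\Gamma$.

Suppose first that $A=A'$, and apply Lemma 1 to each family. Ears with disjoint intervals give a detour through all of them. So does the zigzag through an odd number of crossing ears, since it runs from the leftmost end to the rightmost one. In both cases we are done, so assume that every family is nested and has $\Omega(p^{1/4})$ members.

Consider the interval of the middle ear of each family. If $R$ of these intervals are disjoint, make a detour through the corresponding ears. This frees the inner halves of $R$ families, as required. Otherwise, a $1/R$ fraction of the intervals contain a common edge, as all their ends are distinct. Split $A$ into two arcs at this edge, and keep the outer halves of the corresponding families. They form ladders between the two new arcs.

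If instead $A\ne A'$, the Erdős–Szekeres theorem extracts a ladder from each family. In either case, we now have two distinct arcs, again called $A$ and $A'$, and $M'$ ladders between them with $\Omega(p^{1/4})$ rungs each. The constant $M'$ grows with $M$.

Sweep along $A$. As soon as some ladder has accumulated a $1/M'$ fraction of its rungs since the last cut, assign the current interval to it, cut, and continue with the other ladders. Each unassigned ladder loses less than a $1/M'$ fraction per cut, so all of them receive an interval. Keep only the rungs in the assigned intervals, and repeat on $A'$. The ladders now occupy disjoint intervals on both arcs.

For large $M'$, some $R+8a+2$ ladders appear in the same or in opposite orders on the two arcs. Switch on one rung of the $(4a+1)$-st and one rung of the $(R+4a+2)$-nd. The $R$ ladders between them become disjoint from $\Gamma$, while the first $4a$ and the last $4a$ ladders anchor the new cycles through their paths $Q_j$.

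*Step 3: Using the free ladders.* Consider a free ladder from $\mathcal E_j$ and its zigzag. Each rung is a subpath of $Q$ that avoids $\Gamma$ and contains a mark of $\sigma_j$. It therefore lies on an ear of $\Gamma$ contained in $Q_j$. Put $K=5r+1$, and form $2K$ consecutive batches of $m=\Omega(p^{1/4})$ rungs each.

Suppose that none of these ears contains $m/K$ rungs. Then we can greedily pick one rung from each odd batch, so that the chosen rungs lie on distinct ears. Following $Q$ forward from them to $\Gamma$ gives $K$ disjoint paths. Claim 2, applied to the zigzag, finishes the proof.

Otherwise, each of the $R$ paths $Q_j$ contains an ear of $\Gamma$ with at least $m/K$ marks, and Claim 3 finishes the proof. □

### 4.2 Highly connected graphs

**Theorem 6.** *For every fixed $q$ there is $\alpha_q>0$ with the following property. Let $G$ have vertex connectivity greater than $(3q+21)^2$, and for each $i$ let $Q_i$ be a given path with $L_i$ edges of color $c_i$. For any two vertices $s,t$, we can find in polynomial time an s-t path with at least $\lfloor\alpha_qL_i^{1/4}\rfloor$ edges of color $c_i$ for all $i$.*

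*Proof.* Add the edge $st$ if it is absent. Take $d=q+2$, so that $k=(3q+21)^2$. By the connectivity assumption, $B=V$ is $(k,k)$-unbreakable.

We may assume that some $L_i$ exceeds a large constant. Apply Lemma 2 to this $Q_i$, with three vertices in each of $U$ and $W$. If the resulting cycle misses the edge $st$, join it to $s$ and $t$ and keep its longer side. This gives a cycle through $st$ with at least $8a\cdot16^q$ edges.

Now apply Lemma 5 once for each color $c_i$ with $L_i\ge 2N$, marking the edges of that color and cutting $Q_i$ into $N$ disjoint stretches. As weights, use the $q$ color counts, the length, and the indicator of $st$. The cycle keeps the edge $st$ and stays long enough, and later applications reduce each color count by a constant factor only. Finally, delete $st$. The additive constants are absorbed by decreasing $\alpha_q$. □

The connectivity must grow with $q$. Join a set of $q\ge2$ vertices, including $s$ and $t$, completely to $q$ disjoint large cliques, and give color $c_i$ to every edge that meets the $i$-th clique. This graph is $q$-connected, yet every *s*-*t* path misses a color.

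## 5 Fixed Number of Colors: General Graphs

Assume that we have a polynomial-time *oracle* for marked *s*-*t* path, which finds at least $f(L)$ marks whenever $L$ are attainable. Here $f$ is nondecreasing and $f(L)\le L$.

We may assume that $G$ is connected. If $st$ is an edge, record it as a candidate solution and remove its color. Otherwise, add it as an uncolored edge. All other *s*-*t* paths now correspond to cycles through $st$.

Take $d=2q+1$ in Lemma 5, with the corresponding $k$, and put $h=(k+1)^5$. This determines $a$ and $N$. Let $b=16^qa$ and $N_1=\max\{b,(6N)^k\}$.

### 5.1 Sets of bounded branching

Cygan et al. [4] compute, in time $2^{O(k\log k)}n^{O(1)}$, a tree decomposition in which adjacent bags share at most $k$ vertices and every bag is $((k+1)^5,k)$-unbreakable in $G$. Root it at a bag containing $s$ and $t$. For each edge, attach a leaf consisting of its two ends to a bag that contains them, using the root for $st$.

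For a node $\tau$, let $G_\tau$ be formed by the edges whose leaves lie in its subtree. Let $S_\tau$ be the intersection of its bag with that of its parent, which is empty at the root. Only vertices of $S_\tau$ can be incident with edges both inside and outside $G_\tau$.

A *pattern* at $\tau$ is a set of pairs of vertices from $S_\tau$. A *realization* of it is a family of internally disjoint paths in $G_\tau$, one for each pair, with no internal vertex in $S_\tau$. If $O$ is a cycle through $st$ and $\tau$ is not the root, then $S_\tau$ cuts the edges of $O$ in $G_\tau$ into at most $k$ *strands*, which realize a pattern. Replacing them by another realization of this pattern again gives a cycle.

An edge set $F$ is *$\Delta$-branching* if every node has at most $\Delta$ children whose graphs contain edges of $F$.

**Lemma 7.** *Fix $\Delta$. Given $d$ edge sets, we can compute in polynomial time a list of cycles with the following property. For every cycle $O$ and every $\Delta$-branching set $F\subseteq E(O)$ containing $st$, some listed cycle has at least as many edges as $F$ in each of the $d$ sets.*

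*Proof.* For each node, pattern, and vector of $d$ counts, we store at most one realization. The leaves are immediate.

At an internal node $\tau$, try all choices of at most $\Delta$ children and of one stored realization in each. Let $S$ be the union of $S_\tau$ and the sets $S_{\tau'}$ of the chosen children. For every set of pairs from $S$, use the disjoint paths algorithm to join these pairs in $G_\tau$, using no edge of a chosen child and no internal vertex from $S$. Store the union of all these paths if it realizes a pattern at $\tau$. At the root, list the union if it is a cycle. Since $|S|\le k(\Delta+1)$, the running time is polynomial.

By induction, each non-root node $\tau$ stores a realization of the pattern of $O$ whose counts dominate those of $F\cap E(G_\tau)$. For the inductive step, choose the children that contain edges of $F$, and the pairs obtained by cutting the other edges of $O$ in $G_\tau$ at $S$. The same choice at the root gives the required cycle. □

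### 5.2 Finding paths with many stretches

Suppose that a cycle $O$ through $st$ has $L_i$ edges of color $c_i$. Put $\ell_i=L_i^{1/3}$ and $p_i=f(\ell_i/k)/N-2$. We call the color *large* if $\ell_i\ge b$ and $p_i>2^{k^2}$.

**Lemma 8.** *For each color $c_i$, we can compute in polynomial time a list of paths, each with $N$ specified disjoint subpaths, such that the following holds. For every $O$ in which $c_i$ is large, at least one of these statements is true:*

1. *$O$ contains an $N_1$-branching set of at least $\ell_i$ edges of color $c_i$.*
2. *For some bag $B$, at least $b$ edges of $O$ are incident with $B$, and the specified subpaths of some listed path are $p_i$-stretches with respect to $B$ and the color $c_i$.*

*Proof.* Regard the edges of color $c_i$ as marks, and write $\ell=\ell_i$. A node is *heavy* if its graph contains at least $\ell$ marks of $O$, and *light* otherwise. Note that if $O$ uses edges of $b$ children of a node, then it has $b$ edges incident with the bag of that node. We describe how the list is built in the first two cases; the algorithm carries out these constructions for all nodes and all guesses.

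*Case 1: Some node, with bag $B$, has $N_1$ heavy children.* In each of them, distinguish a strand of $O$ with at least $\ell/k$ marks. Given a subpath $O'$ of $O-st$, define the *span* of a child as the shortest subpath containing all its strands that lie in $O'$. We first find a subpath $O'$ and $N$ children whose distinguished strands lie in $O'$ and whose spans are disjoint.

Start with $O'=O-st$ and $m=N_1$ children. If $2N$ spans are edge-disjoint, take alternate ones. Otherwise, some edge $e$ lies in $m/(2N)$ spans. Among the corresponding children, discard the one containing $e$, if any. The others have strands on both sides of $e$. At least half of them have their distinguished strands on the same side; keep those, and restrict $O'$ to that side. At least $m/(6N)$ children remain, and each has lost a strand. As every child starts with at most $k$ strands and $N_1\ge(6N)^k$, the process succeeds.

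Trim $O'$ so that it starts with the first span and ends with the last. Guess the $N$ children and the ordered ends of their strands in $O'$. The parts of $O'$ between these strands are disjoint paths, possibly trivial, that use no edge of the chosen children. Regard the two ends of $O'$ as trivial such paths too. Use the disjoint paths algorithm to find *connectors* with the same ends and the same properties.

For the $j$-th chosen child $\tau_j$, form a graph $H_j$ as follows. Take $G_{\tau_j}$, delete the vertices of $S_{\tau_j}$ that are not ends of its strands in $O'$, and add the connectors within its span. The graphs $H_j$ are disjoint, and the other connectors meet them only at the ends of the spans.

In $H_j$, the original strands and the new connectors form a path between the ends of the span that has at least $\ell/k$ marks. The oracle therefore finds such a path with $f(\ell/k)$ marks. Its ends are in $B$, so it is a $p_i$-stretch. Concatenate these $N$ paths using the remaining connectors, and list the result.

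*Case 2: Some node, with bag $B$, has at least $\ell$ children that contain marks of $O$.* For each child of this node, and each pattern that has a realization containing a mark, find such a realization and *select* one of its marks. At most $2^{k^2}$ marks are selected in each child.

Replacing the strands of $O$ by these realizations shows that some *s*-*t* path has at least $\ell$ selected marks. Run the oracle with only the selected edges marked. Its path can be cut into $N$ disjoint subpaths with at least $p_i$ selected marks each. Since $p_i>2^{k^2}$, each subpath has edges in two children, and thus contains a vertex of $B$. List this path.

*Case 3: Neither of the above holds.* Every heavy node then has fewer than $\ell^2$ marks of $O$ in its light children. Since the root is heavy and the leaves are light, at least $L_i/\ell^2=\ell$ heavy nodes have a light child containing a mark of $O$. Pick one such mark for each of these nodes.

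A heavy node has fewer than $N_1$ heavy children, and at most one light child with a picked mark. A light node contains at most one picked mark. Hence the picked set is $N_1$-branching. □

### 5.3 The reduction

**The algorithm.**

1. Try all ways of making the following choices. Each color $c_i$ is either skipped, or receives a bag $B_i$, a set $F_i$ of $b$ edges incident with $B_i$, and a path $Q_i$ from Lemma 8 whose specified subpaths all meet $B_i$. For a skipped color, put $F_i=\emptyset$.
2. Apply Lemma 7 with $\Delta=q(N_1+b+1)+1$. The $d$ edge sets are the $q$ color classes, the sets $F_1,\dots,F_q$, and $\{st\}$.
3. For each listed cycle that contains $st$ and all sets $F_i$, apply Lemma 5 successively to the colors that were not skipped. For color $c_i$, use $B_i$ and $Q_i$, and take the indicators of the $d$ sets as weights.
4. Delete $st$ from each resulting cycle, and output all these paths.

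Step 3 is well-defined. When color $c_i$ is processed, at least $b/16^{q-1}=16a$ edges of $F_i$ remain on the cycle, so it has at least $8a$ vertices in $B_i$. Moreover, a positive weight stays positive, so the edge $st$ is never lost.

**Theorem 9.** *For every fixed $q$ there is $\alpha_q>0$ with the following property. Given an undirected graph and an oracle with guarantee $f$, the algorithm runs in polynomial time. For every s-t path, with $L_i$ edges of color $c_i$ for each $i$, some output path has at least*
$$\max\left\{1,\ \alpha_q\, f\!\left(\alpha_qL_i^{1/3}\right)^{1/4}\right\}$$
*edges of color $c_i$, simultaneously for all $i$ with $L_i\ge1$.*

*Proof.* Step 1 makes a constant number of choices from sets of polynomial size, so the running time is polynomial. The one-edge path has already been recorded. For any other path, let $O$ be the corresponding cycle.

For each large color that satisfies statement 2 of Lemma 8, make the choices provided by that statement, with $F_i\subseteq E(O)$. Skip all other colors. Let $F$ consist of $st$, the sets $F_i$, one edge of each color present in $O$, and the set from statement 1 for each skipped large color. Then $F$ is $\Delta$-branching.

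By Lemma 7, step 2 lists a cycle that contains $st$, every $F_i$, an edge of each color present in $O$, and at least $\ell_i$ edges of each skipped large color. Step 3 gives every other large color at least $\alpha p_i^{1/4}-1$ edges when that color is processed. Afterwards, no count decreases by more than a factor of $16^q$, and no positive count becomes zero.

For a color that is not large, $f(\ell_i/k)$ is bounded by a constant, so a single edge suffices. The theorem follows by taking $\alpha_q$ small enough. □

**Corollary 10.** *There is an absolute constant $\alpha>0$ such that, for every fixed number of colors, the following can be computed in undirected graphs in deterministic polynomial time:*

1. *a solution to UL-max-min s-t path of value $\Omega(\exp(\alpha\sqrt{\log\mathrm{OPT}}))$, whenever $\mathrm{OPT}\ge1$;*
2. *an $O(n/\exp(\alpha\sqrt{\log n}))$-approximation to WL-max-min s-t path.*

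*The hidden constants depend on $q$.*

*Proof.* Use Theorem 4 as the oracle in Theorem 9. Every count $L_i\ge1$ is then matched by a count of at least $g(L_i)$, where $g(L)=\gamma_q\exp(\alpha'\sqrt{\log L})$, with $\gamma_q>0$ and an absolute constant $\alpha'>0$. Returning the best output path proves the first part.

For the second part, assume that $\mathrm{OPT}>0$, and sort the $c_i$-colored edges of an optimal path by decreasing weight. For some $j_i\le n$, the $j_i$-th weight $\theta_i$ satisfies $j_i\theta_i\ge\mathrm{OPT}/(1+\ln n)$, since otherwise these weights would sum to less than OPT.

Guess $\theta_1,\dots,\theta_q$, and remove the color from every $c_i$-colored edge that is lighter than $\theta_i$. Some output path then has, in every color, a weight of at least
$$g(j_i)\,\theta_i\ \ge\ \frac{g(j_i)}{j_i}\cdot\frac{\mathrm{OPT}}{1+\ln n}\ =\ \Omega\!\left(\frac{g(n)}{n\log n}\right)\mathrm{OPT}.$$
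Any $\alpha<\alpha'$ absorbs the logarithm. □
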